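# Congregation Size and the Tracking of a Smoothly Changing Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Congregational gradient descent runs $N$ descents in parallel and periodically restarts all but the best. Blackmore, Williamson, Mareels and Sethares showed that, for a fixed cost, $N=2$ needs at most twice the computation of the best $N$. They asked whether the restart schedule should be altered when the cost changes. We answer this in an idealised model: descents converge within an epoch, costs are seen exactly, and the local minima persist, with depths having $s\ge2$ bounded time derivatives.

Let $\varepsilon$ be the duration of an epoch, let $\sigma$ bound from below the basin probability of every present or future global minimum, and put $h=\varepsilon/(\sigma N)$. For $\sigma N\le1/32$ and $h\le1/2$, we show that the least worst-case tracking error over all restart schedules has order

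$$h^s+(h/N)^2\,e^{-\Theta(\sigma N^2)}.$$

The original schedule has worst-case error of order $h^2$, and no schedule that selects by rank improves this order. Hence, in this range and at equal computation, a pair is optimal up to a constant when $s=2$, but loses an arbitrarily large factor when $s\ge3$. For members that also observe time derivatives, we determine the exact exponent in a limit of very slow change. It is $(N/N_0)^2$, where $N_0=(2/\sigma)^{1/2}$ is the asymptotically optimal size for a fixed cost.

## 1 Introduction

The congregational gradient descent (CGD) algorithm of Blackmore, Williamson, Mareels and Sethares [3] divides time into epochs. During an epoch each of $N$ members descends to a local minimum. The best is then retained and the others are restarted at random. If a restart finds the global minimum with small probability $\sigma$, the expected computation is least when $N\approx(2/\sigma)^{1/2}$. However, Lemma 6.2 of [3] shows that this saves at most a factor of two over $N=2$.

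The last paragraph of the conclusions of [3] turns to costs that change with time. The global minimiser of a smoothly changing cost jumps whenever one local minimum overtakes another [9]. The authors recall the belief that a diverse population helps in this situation, and ask whether their restart schedule ought to be modified.

This is a question of allocation. A member left in an inferior minimum is ready if that minimum becomes global, but meanwhile it does no searching. This paper determines how well any schedule can divide its members between these two uses.

### 1.1 Relationship to Existing Work

Keeping some members on known optima while others explore is an established heuristic [5], as is forecasting the changes [10]. The closest rigorous results that we know concern evolutionary algorithms on discrete spaces. Dang, Jansen and Lehre [6] exhibit a moving optimum which the (1+1) evolutionary algorithm loses and a large non-elitist population follows. Lissovoi and Witt [12] find a population threshold for a diversity-preserving algorithm on a particular dynamic function. These lower bounds apply to specified algorithms. Ours apply to every restart schedule in our model, and have matching upper bounds over a smoothness class.

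Minimax rates for smoothly changing noisy rewards are known for bandit problems, through Jia, Xie, Kallus and Frazier [11] and Suk [14]. There every arm is always available, and each further derivative improves the rate. Our term $h^s$ is the counterpart of those rates, and its lower bound uses the same standard device of hidden bumps. The second term has no counterpart there. It shows that a small population cannot get beyond second order, however smooth the change. Peng and Rubinstein [13] use small pools of randomly drawn experts, but compete with one fixed expert.

We borrow three further ideas. The accuracy $m^{-2}$ of an $m$-piece approximation to a concave function is classical [8], and underlies approximations of envelopes [1]. Rank-based algorithms were studied as a complexity class in [7]. The union bound over memory states in Section 7 is the method of Borodin and Cook [4], applied in a probing model like that of [2].

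### 1.2 What this Paper Shows

All results concern the idealised model of Section 2, with $\sigma N\le1/32$ and $h\le1/2$.

Theorem 4.1 shows that CGD has worst-case error of order $h^2$. It also shows that this is optimal among schedules that use only the ranks and locations of the members, whatever diversity mechanism they employ.

Theorem 5.1, the main result, gives the minimax error over all schedules, up to constant factors in front of its two terms and in the exponent. It is attained by the algorithm of Section 3, which reserves members for future epochs.

Theorem 6.1 finds the exact exponent, for members that observe time derivatives, when $\varepsilon$ is smaller than every power of $\sigma$. The order of accuracy rises linearly with $N^2$, from $2$ to $s$. It reaches $s$ at $N\sim N_0\sqrt{(s-2)\log(1/\varepsilon)}$.

Finally, Theorem 7.1 shows that the second-order obstruction persists for algorithms that may evaluate the cost anywhere, provided their memory is small.

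## 2 Notation and a Model of Changing Costs

Fix an integer $s\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $s$ and may change from line to line. For a sequence $(a_t)$, write

$$\langle a_t\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Ta_t .$$

A *well* is a local minimum followed through time. Well $i$ has cost, or *depth*, $f_i(\tau)$ at time $\tau$. Epoch $t=1,2,\dots$ ends at time $\varepsilon t$. Put

$$y_i(t)=f_i(\varepsilon t),\qquad Y(t)=\min_i y_i(t),\qquad \Delta_i(t)=y_i(t)-Y(t).$$

The *leader* of epoch $t$ is the well attaining $Y(t)$, with ties broken by index.

**Assumptions:**

**D1** There are finitely many wells. Each $f_i:\mathbb R\to\mathbb R$ is $C^s$, with $|f_i^{(j)}|\le1$ for $0\le j\le s$.

**D2** A member restarted for epoch $t$ ends that epoch at the bottom of well $i$ with probability $p_t(i)$, independently of everything else. A member that is not restarted stays at the bottom of its well.

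**D3** If $i$ is the leader of epoch $u$, then $p_t(i)\ge\sigma$ for all $t\le u$.

**D4** $N\ge2$, $\sigma N\le1/32$, and $h:=\varepsilon/(\sigma N)\le1/2$.

An *environment* is a choice of the $f_i$ and $p_t$, made in advance, that satisfies these assumptions. Assumption D2 extends the simplification in Section 4 of [3] to changing costs. Some bound on $\sigma N$ is natural, since at most $1/\sigma$ wells ever lead, and a larger congregation has room for them all.

**Definition 2.1** *A* rule *of size $N$ restarts all $N$ members for the first epoch, and before each later epoch chooses which to restart. It may use randomisation, the parameters $s,\sigma,\varepsilon$, and all past observations. At the end of each epoch,*

1. *an* ordinal *rule observes the ordering of its members by current depth;*
2. *a* standard *rule observes their current depths;*
3. *a* monitoring *rule observes their current depths and the first $s-1$ time derivatives of these.*

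*Let $e_t$ be the least value of $\Delta_i(t)$ over the wells occupied in epoch $t$. The* tracking error *is $\langle Ee_t\rangle$. Its infimum over rules of its supremum over environments is denoted $R^{\rm ord}$, $R$ and $R^{\rm mon}$ in the three cases.*

Clearly $R^{\rm mon}\le R\le R^{\rm ord}$ and $0\le e_t\le2$. We prove all lower bounds for rules that are also told which well each member occupies. Our upper bounds do not use this information. A point saved in an archive for later use counts as a member.

The quantity $h$ is roughly the time that the whole congregation needs to find a given well of probability $\sigma$. The computation per unit time is proportional to $W=N/\varepsilon$, and $h=1/(\sigma W)$. Thus **comparing different sizes at equal computation means holding $h$ fixed.**

The following lemma limits how quickly a good well can become bad. By D1 the functions $g_i(t)=y_i(t)-\varepsilon^2t^2/2$ are concave, and hence so is $G=\min_ig_i$. Therefore $D(t)=G(t+1)-G(t)$ is nonincreasing. For an integer $x\ge1$ put

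$$\kappa_x(t)=D(t-2x)-D(t+2x)\ge0 .$$

**Lemma 2.2** *We have $\langle\kappa_x(t)\rangle=4x\varepsilon^2$. For every well $i$ and all integers $t,u$ with $|t-u|\le x$,*

$$\Delta_i(t)\le\Big(1+\frac{|t-u|}{x}\Big)\Delta_i(u)+|t-u|\,\kappa_x(t).\tag{2.1}$$

**Proof** The sequence $D(t)+\varepsilon^2t$ is bounded, so the first claim follows by telescoping.

For the second, put $\rho=|t-u|/x$. Let $v=u+x$ if $t\le u$, and $v=u-x$ otherwise. Concavity gives $g_i(t)\le(1+\rho)g_i(u)-\rho g_i(v)$. Since $g_i(v)\ge G(v)$ and $\Delta_i=g_i-G$,

$$\Delta_i(t)\le(1+\rho)\Delta_i(u)+\big[G(u)-G(t)\big]+\rho\big[G(u)-G(v)\big].$$

The last two terms sum to $|t-u|$ times a difference of two chord slopes of $G$. Both slopes lie between $D(t+2x)$ and $D(t-2x)$. ∎

## 3 The Reservation Algorithm

The algorithm retains a well when it is forecast to be good at some future epoch. Suppose that a member has been in well $i$ during the $s$ epochs ending with epoch $r$. Let $P$ be the polynomial of degree less than $s$ through the observed depths. For $u\ge r$, define the member's *score for $u$* by

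$$U=P(u)+\big(\varepsilon(u-r+s)\big)^s .$$

Since $|y_i^{(s)}|\le\varepsilon^s$, the Lagrange remainder formula gives

$$y_i(u)\le U\le y_i(u)+2\big(\varepsilon(u-r+s)\big)^s.\tag{3.1}$$

Reservations are made on several grids of epochs. Fine grids look a short way ahead. Coarse grids look further, and protect against an unusually long wait for the right well.

**The Reservation Algorithm** (for $N\ge2(s+3)$)

*Let $k=2^{L+1}$ be the largest power of two not exceeding $N/(s+3)$. Put $d=\lceil1/(\sigma N^2)\rceil$, and for $0\le\ell\le L$ put*

$$d_\ell=4^\ell d,\qquad H_\ell=2^\ell kd .$$

*There is a reservation $(\ell,u)$ for every multiple $u$ of $d_\ell$. It is open during the epochs $r$ with $u-H_\ell<r\le u$. In every epoch:*

1. *Run CGD on a separate group of $k$ members.*
2. *Restart $k$ other members as scouts. Each scout is kept for $s$ epochs, and reports its scores at the end of the last.*
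3. *For each open reservation $(\ell,u)$, retain the member with the least score for $u$ among those that have reported since it opened. Call this member its holder.*

One member may hold several reservations. At level $\ell$ there are $H_\ell/d_\ell=k2^{-\ell}$ open reservations, so fewer than $2k$ holders are carried into any epoch. There are also at most $sk$ scouts and $k$ CGD members. Hence this is a standard rule of size $N$, with any surplus members left idle. Note also that $d_\ell\le H_\ell/2$.

## 4 Analysis for a Simpler Case: Selection by Rank

CGD is an ordinal rule. So is any rule that keeps the several best members in distinct wells, or selects them by tournaments.

**Theorem 4.1** *With Assumptions D1 to D4, CGD has tracking error at most $384h^2$ in every environment, and $R^{\rm ord}\ge ch^2$.*

Thus the conclusion of [3] survives for ordinal rules: at equal computation, the size of the congregation affects the minimax error by at most a constant factor.

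We first set up the environments used in all the lower bounds. They have $n=\lfloor1/\sigma\rfloor$ wells and $p_t(i)=1/n$, so D3 holds. Note that

$$\frac1n\le2\sigma,\qquad 1-\frac1n\ge e^{-1/(n-1)}\ge e^{-\sigma'},\qquad\text{where }\ \sigma':=\frac{\sigma}{1-2\sigma}\le\frac{3\sigma}2.\tag{4.1}$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, is positive on $(-2,2)$, and vanishes elsewhere. These environments arise from ordinary costs in one dimension. For $a\in[\frac12,n+\frac12]$ and a sufficiently large absolute constant $B$, let

$$J(a,\tau)=B(1-\cos2\pi a)+\sum_if_i(\tau)\,\chi\big(8(a-i)\big).\tag{4.2}$$

The local minima in $a$ are the integers $i$. They have depths $f_i(\tau)$ and basins of length one.

Most of our examples run in *cycles*. Put $M=\lceil4/\varepsilon\rceil\le5/\varepsilon$. Around each *centre* $t_0\in\{M,2M,\dots\}$ set

$$f_i(\varepsilon t_0+z)=\gamma\,\chi(z)\,q_i(z),\qquad|z|\le2,\tag{4.3}$$

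and let $f_i=0$ elsewhere. The $q_i$ are affine, with $|q_i|\le3$ and $|q_i'|\le1$ on $[-2,2]$, and may differ between cycles. Assumption D1 holds for a small $\gamma>0$ depending only on $s$.

A lower bound may be proved for a randomly chosen environment. Indeed, since $e_t$ is bounded, the reverse Fatou lemma then supplies, for each rule, a fixed environment with at least the same tracking error.

We imagine that $N$ independent uniform wells are drawn in advance for each epoch, and are used by whichever members restart. Put $w=\lfloor1/(8\sigma N)\rfloor$. By D4, $w\ge4$ and $h/16\le\varepsilon w\le h/8$.

**Lemma 4.2** *Let $I$ be a uniformly random well, independent of the wells occupied in epoch $t$ and of the later draws taken together. With probability at least $1/2$, well $I$ is unoccupied throughout epochs $t+1,\dots,t+w$.*

**Proof** At most $(w+1)N$ wells are occupied in epoch $t$ or drawn for the next $w$ epochs, and $(w+1)N/n\le\frac14+\frac1{16}$. ∎

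**Proof of Theorem 4.1**

*Step 1. The upper bound.* Consider CGD with $k$ members, where $2\le k\le N$. Given the past, a restarted member finds the leader of epoch $t+1$ with probability at least

$$p=1-(1-\sigma)^{k-1}\ge\sigma k/4 .$$

In that case $e_{t+1}=0$. Otherwise apply (2.1) to the retained member, with $x=\lceil2/p\rceil\le3/p$. This gives

$$Ee_{t+1}\le(1-p)\big[(1+p/2)Ee_t+\kappa_x(t+1)\big]\le(1-p/2)Ee_t+\kappa_x(t+1).$$

Summing over $t$ and using Lemma 2.2,

$$\langle Ee_t\rangle\le\frac2p\cdot4x\varepsilon^2\le\frac{24\varepsilon^2}{p^2}\le384\Big(\frac{\varepsilon}{\sigma k}\Big)^2.\tag{4.4}$$

Take $k=N$.

*Step 2. The lower bound.* For each cycle choose a uniform well $I$ independently, and put

$$q_i(z)=\begin{cases}\varepsilon i/n,&i<I,\\-z,&i=I,\\2+i/n,&i>I.\end{cases}$$

At every epoch of the cycle before $t_0$ we have $z\le-\varepsilon$. At such an epoch the wells are either all tied or strictly ordered as $1,2,\dots,n$, regardless of $I$. The history of an ordinal rule up to epoch $t_0-1$ is therefore independent of $I$.

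At epoch $t_0+j$, for $0\le j<w$, well $I$ is lower than every other by at least $\gamma\varepsilon j$. By Lemma 4.2 the expected total error in the cycle is at least $\gamma\varepsilon w(w-1)/4$. Dividing by $M$ gives $c(\varepsilon w)^2\ge ch^2$. ∎

## 5 Tracking Error Analysis

**Theorem 5.1** *With Assumptions D1 to D4,*

$$c\Big[h^s+\frac{h^2}{N^2}e^{-3\sigma N^2}\Big]\le R^{\rm mon}\le R\le C\Big[h^s+\frac{h^2}{N^2}e^{-c\sigma N^2}\Big].$$

When $s=2$ both sides have order $h^2$, so CGD is optimal up to a constant among all rules.

When $s\ge3$, hold the computation fixed and increase $N$. Every rule with two members has worst-case error at least $ch^2$. The second term falls like $N^{-2}$ until $N$ is about $\sigma^{-1/2}$, and exponentially in $\sigma N^2$ thereafter. The minimax error has order $h^s$ whenever

$$C\sqrt{\sigma^{-1}\log(1/h)}\le N\le1/(32\sigma).$$

For any $h$, such sizes exist if $\sigma$ is small enough. To guarantee a small error $\eta$, a pair then needs $W$ of order $\sigma^{-1}\eta^{-1/2}$, whereas a congregation of suitable size needs only order $\sigma^{-1}\eta^{-1/s}$. Thus no constant can replace the factor of two in Lemma 6.2 of [3].

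The lower bound rests on an environment in which many wells take the lead in quick succession. Their depths are affine while this happens, so further smoothness does not exclude it.

**Lemma 5.2** *Let $m\le n$ and $d$ be positive integers with $\varepsilon dm\le1$. There is a cycle (4.3), called a* fan, *with the following property. For $1\le j\le m$, call the epochs in $[t_0+dj-d/4,\;t_0+dj]$ the* reign *of well $j$. During its reign, well $j$ is lower than every other well by at least $\gamma\varepsilon d/(4m)$.*

*In particular, if well $j$ is unoccupied throughout its reign, the errors in that reign sum to at least $\gamma\varepsilon d^2/(16m)$.*

**Proof** Put $z_j=\varepsilon dj$ and

$$q_j(z)=\frac{(z-z_j)^2-z^2}{2\varepsilon dm}\quad(j\le m),\qquad q_i(z)=3\quad(i>m).$$

For $j\le m$, the function $q_j$ is affine with slope $-j/m$ and $0\le q_j(0)\le1/2$.

During the reign of $j$ we have $0<z\le1$ and $|z-z_j|\le\varepsilon d/4$. For any other $i\le m$ we then have $|z-z_i|\ge3\varepsilon d/4$, so $q_i-q_j\ge\varepsilon d/(4m)$. For $i>m$ the difference is at least $5/2$. Finally, a reign contains at least $d/4$ epochs. ∎

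The reigns are disjoint and lie in $(t_0,t_0+dm]$.

**Proof of Theorem 5.1** Steps 1 and 2 give the lower bound, and Steps 3 to 5 give the upper bound.

*Step 1. The term $h^s$.* Divide time into consecutive windows of $w$ epochs. For each window choose a uniform well $I$ independently. If the window has midpoint $\tau_0$, let

$$f_I(\tau)=-\gamma'(\varepsilon w)^s\chi\Big(\frac{4(\tau-\tau_0)}{\varepsilon w}\Big)$$

within it, and let all other depths be zero. Since $\varepsilon w\le1$, D1 holds for a small $\gamma'=\gamma'(s)$.

Nothing observed up to the start of the window depends on $I$, so Lemma 4.2 applies. At least $w/3$ epochs lie in the middle half of the window, where $\chi=1$. Hence

$$R^{\rm mon}\ge\gamma'(\varepsilon w)^s/6\ge ch^s .$$

*Step 2. The second term.* If $\varepsilon N>1/4$, then $\sigma N^2=\varepsilon N/h>1/(4h)$. The second term is then at most $e^{-3/(4h)}\le Ch^s$, and Step 1 suffices.

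Otherwise use in every cycle the fan with

$$m=2N,\qquad d=\lceil1/(2\sigma N^2)\rceil .$$

This is permitted, since $\varepsilon dm\le2\varepsilon N+h\le1$. In epoch $t_0$ at least $N$ of the fan wells are unoccupied. The next $dm$ epochs have $Ndm\le2N^2+1/\sigma$ draws. By (4.1), each of these wells avoids all the draws with probability at least $e^{-3\sigma N^2-3/2}$. Lemma 5.2 gives

$$R^{\rm mon}\ge\frac NM\,e^{-3\sigma N^2-3/2}\,\frac{\gamma\varepsilon d^2}{32N}\ge c(\varepsilon d)^2e^{-3\sigma N^2}.$$

Since $\varepsilon d\ge h/(2N)$, this and Step 1 prove the lower bound. Observe that the fan argument applies even to a rule that knows the whole environment.

*Step 3. The error from one level.* If $N<2(s+3)$, the upper bound follows from Theorem 4.1. Otherwise use the Reservation Algorithm, with $k,d,d_\ell,H_\ell$ as in Section 3, and put $\lambda=\sigma k^2d/4$. Since $k\ge cN$,

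$$\lambda\ge c\max\{1,\sigma N^2\},\qquad\varepsilon d\le C\lambda h/N,\qquad\varepsilon H_\ell\le C2^\ell\lambda h.\tag{5.1}$$

Fix $t>H_L+s$. Let $u_\ell$ be the least multiple of $d_\ell$ with $u_\ell\ge t$. Let $t-A_\ell$ be the last epoch, up to and including $t$, in which a scout reported from the leader of $u_\ell$. Put $A_\ell=\infty$ if there is none. By D2 and D3,

$$Pr\{A_\ell\ge j\}\le e^{-\sigma kj}\qquad(j=0,1,\dots,H_\ell).\tag{5.2}$$

Say that level $\ell$ *succeeds* if $A_\ell<H_\ell/2$. It fails with probability at most $\exp(-2^{\ell+1}\lambda)$.

Suppose it succeeds. Since $u_\ell-t<d_\ell\le H_\ell/2$, the report was made while $(\ell,u_\ell)$ was open. The holder at epoch $t$ has a score no larger than the one reported. By (3.1), its well $i$ satisfies

$$\Delta_i(u_\ell)\le2\big(\varepsilon(A_\ell+d_\ell+s)\big)^s .$$

Now (2.1), with $x=d_\ell$, gives

$$e_t\le4\big(\varepsilon(A_\ell+d_\ell+s)\big)^s+(d_\ell-1)\kappa_{d_\ell}(t).\tag{5.3}$$

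We bound $e_t$ by using the first successful level, or the CGD group if no level succeeds.

*Step 4. Level zero.* We have $d+s\le C/(\sigma N)$. Together with (5.2), this shows that the first term of (5.3) contributes at most $Ch^s$ in expectation.

The second term has time average $4\varepsilon^2d(d-1)$. This vanishes when $\sigma N^2\ge1$, and is at most $16h^2/N^2$ otherwise. In either case it is at most $C(h/N)^2e^{-\sigma N^2}$.

*Step 5. The other levels.* Level $\ell\ge1$ is used only if level $\ell-1$ fails. By (5.3), its contribution to the tracking error is at most

$$Ce^{-2^\ell\lambda}\big[(\varepsilon H_\ell)^s+16^\ell(\varepsilon d)^2\big].\tag{5.4}$$

The CGD group is used only if level $L$ fails, and its restarts are independent of those of the scouts. Since $\varepsilon/(\sigma k)=2^{L+1}\varepsilon d/(4\lambda)$, inequality (4.4) bounds its contribution by

$$384\Big(\frac\varepsilon{\sigma k}\Big)^2e^{-2^{L+1}\lambda}\le C\,16^{L+1}(\varepsilon d)^2e^{-2^{L+1}\lambda}.$$

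This is the second term of (5.4) with $\ell=L+1$.

For fixed $a>0$, the sum $\sum_{\ell\ge1}(2^\ell\lambda)^ae^{-2^{\ell-1}\lambda}$ is bounded uniformly in $\lambda>0$. Taking $a=s$ and using (5.1), the first terms of (5.4) sum to at most $Ch^s$. Taking $a=4$ and using $2^\ell\ge1+2^{\ell-1}$, the second terms sum to at most

$$C(\varepsilon d)^2\lambda^{-4}e^{-\lambda}\le C(h/N)^2e^{-c\sigma N^2}.\qquad∎$$

## 6 The Critical Congregation Size

For monitoring rules and very slow change, the constant in the exponent can be found exactly. Recall that $N_0=(2/\sigma)^{1/2}$.

**Theorem 6.1** *Assume D1 to D4. Let $(\sigma,\varepsilon,N)$ vary along a sequence with*

$$\varepsilon\to0,\qquad\frac{\log(1/\sigma)}{\log(1/\varepsilon)}\to0,\qquad\frac{(N/N_0)^2}{\log(1/\varepsilon)}\to\theta\in(0,\infty).$$

*Then*

$$R^{\rm mon}=\varepsilon^{\min\{s,\;2+\theta\}+o(1)}.$$

An example of such a sequence is $\sigma\to0$, $\varepsilon=\exp(-\sigma^{-1/2})$ and $N\sim\sqrt{2\theta}\,\sigma^{-3/4}$.

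The constant comes from counting restarts. A rule that always sets aside $H$ members for the next $H$ epochs gives each reservation $H(N-H)\le N^2/4$ restarts. It is better to stop making new reservations while an earlier one is unfilled. Members are then released for searching as the deadline approaches, and about $1+2+\dots+N$ restarts are available. The first lemma shows that no rule does better.

**Lemma 6.2** *With Assumptions D1 to D4, if $\varepsilon(N+1)\le1$ then*

$$R^{\rm mon}\ge c\,\frac{\varepsilon^2}N\exp\Big(-\frac{\sigma'N(N+1)}2\Big).$$

**Proof** Use in every cycle the fan with $m=N+1$ and $d=1$. Say that a *miss* occurs if some well $j\le m$ is unoccupied in epoch $t_0+j$. Put $\omega=1-1/n$, $\pi_0=1$, and

$$\pi_l=\omega^{N-l+1}\pi_{l-1}\qquad(1\le l\le N+1).$$

This sequence is nonincreasing.

We claim that if $r\ge0$, $1\le r+l\le m$, and well $r+l$ is unoccupied in epoch $t_0+r$, then a miss has probability at least $\pi_l$, given the history up to that epoch. For $l=0$ this holds by definition.

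Let $l\ge1$, and condition also on the choice of members to retain. Let $r+l'$ be the first of the wells $r+1,\dots,r+l$ that contains no retained member. At least $l'-1$ members are retained, so at most $N-l'+1$ are restarted. Hence well $r+l'$ is unoccupied in epoch $t_0+r+1$ with probability at least $\omega^{N-l'+1}$. By induction on $l$, a miss has probability at least

$$\omega^{N-l'+1}\pi_{l'-1}=\pi_{l'}\ge\pi_l .$$

This proves the claim.

One of the $N+1$ fan wells is unoccupied in epoch $t_0$. Therefore each cycle has a miss with probability at least $\pi_{N+1}=\omega^{N(N+1)/2}$. A miss costs at least $\gamma\varepsilon/(4m)$. Divide by $M$ and apply (4.1). ∎

**Lemma 6.3** *Assume D1 to D4. Let $\nu\ge2$ and $b\ge1$ be integers with $(\nu+1)b+3\le N$ and $\sigma b^2\ge2\log(4N)$. Put*

$$\Lambda=\lceil s\sigma^{-1}\log(1/\varepsilon)\rceil,\qquad\zeta=\big(\varepsilon(N+\Lambda+s)\big)^s .$$

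*Then*

$$R^{\rm mon}\le4\zeta+2\varepsilon^s+384\,\frac{N\varepsilon^2}{\sigma^2}\exp\Big(-\frac{\sigma(\nu-1)^2b^2}2\Big).$$

**Proof** A monitoring rule can score a member after one epoch, by taking $P$ to be the Taylor polynomial. Inequality (3.1) still holds.

*Step 1. Targets.* Two members run CGD separately. A third is restarted in every epoch. Let $V(u)$ be the least of its scores for $u$ over the epochs in $(u-N-\Lambda,\,u-N]$. For $u>N+\Lambda$, (3.1) and D3 give

$$V(u)\ge Y(u),\qquad Pr\{V(u)>Y(u)+2\zeta\}\le e^{-\sigma\Lambda}\le\varepsilon^s.\tag{6.1}$$

A scout restarted during the $N$ epochs before $u$ can *fill* $u$ if its score for $u$ is at most $V(u)+2\zeta$. A scout in the leader of $u$ always can.

*Step 2. The schedule.* Divide the epochs into blocks $I_j=(jb,(j+1)b]$. Ignore finitely many initial blocks, so that all targets needed below are defined. Block $j$ is *eligible* during $I_{j-\nu+1}\cup\dots\cup I_{j-1}$. Its targets are known before it becomes eligible. It is *complete* once all its epochs have been filled.

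In each epoch of $I_i$, the rule works on the earliest eligible incomplete block $j$, if there is one. It restarts $(\nu-j+i)b\ge b$ scouts and uses them to fill unfilled epochs of $I_j$. One filling member is retained for each filled epoch, until that epoch has passed.

Blocks are treated in order, so members are retained only for blocks $i,\dots,j$. There are at most $(j-i+1)b$ of these members. With the scouts this makes at most $(\nu+1)b$, so the rule has size at most $N$. When no block is being worked on, at most $\nu b$ members are retained.

*Step 3. The work on one block.* Let $X_j$ be the number of scouts spent on block $j$. Condition on the history up to the end of work on the earlier blocks.

At most $N$ scouts are spent in the final epoch of work on block $j$. Thus, if $X_j>z+N$, its first $\lceil z\rceil$ scouts all missed some one of its at most $b$ leaders. This has conditional probability at most $be^{-\sigma z}$. With $\xi=(1-1/\nu)\sigma$, integrating this tail bounds the conditional expectation of $e^{\xi X_j}$ by

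$$e^{\xi N}\Big(1+\frac{b\xi}{\sigma-\xi}\Big)=e^{\xi N}\big(1+b(\nu-1)\big)\le2N .$$

Conditioning successively,

$$E\exp\big(\xi(X_{j-r}+\dots+X_j)\big)\le(2N)^{r+1}.\tag{6.2}$$

*Step 4. Missing a deadline.* We use the busy-period argument of queueing theory. Call a block *prompt* if work on it starts in its first eligible epoch. The first block that is not ignored is prompt.

Suppose block $j$ is incomplete when $I_j$ begins. Let $j-r$ be the last prompt block with index at most $j$. From its first eligible epoch until $I_j$ begins, all work is on blocks $j-r,\dots,j$.

Each block $j'$ with $j-r<j'\le j$ is not prompt. So when it becomes eligible, some earlier block is still eligible and incomplete. That block was eligible and incomplete throughout the preceding $b$ epochs, during which at least $b^2$ scouts were therefore spent. These $r$ periods are disjoint, and precede the eligibility of block $j$.

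While block $j$ is eligible, the rule always works on a block of index at most $j$. It therefore spends at least $(\nu-l)b^2$ scouts during $I_{j-l}$, for $1\le l<\nu$. Altogether,

$$X_{j-r}+\dots+X_j\ge rb^2+\nu(\nu-1)b^2/2 .$$

Since $\xi\ge\sigma/2$, the hypothesis gives $2Ne^{-\xi b^2}\le1/2$. By (6.2) and Markov's inequality, the probability that block $j$ is incomplete when $I_j$ begins is at most

$$\sum_{r\ge0}(2N)^{r+1}e^{-\xi rb^2-\xi\nu(\nu-1)b^2/2}\le4Ne^{-\sigma(\nu-1)^2b^2/2}.\tag{6.3}$$

*Step 5. The error.* If the block containing $u$ was completed, then $e_u\le V(u)+2\zeta-Y(u)$. By (6.1) and $e_u\le2$, this case contributes at most $4\zeta+2\varepsilon^s$.

Otherwise use the CGD pair. It is independent of the event in (6.3), and by (4.4) its tracking error is at most $96\varepsilon^2/\sigma^2$. ∎

**Proof of Theorem 6.1** The hypotheses imply $\sigma N^2\to\infty$. Since $\sigma N\le1/32$, it follows that $N\to\infty$, $\sigma\to0$ and $\sigma'\sim\sigma$. Each of $N$, $1/\sigma$ and $\Lambda$ is $\varepsilon^{-o(1)}$.

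Theorem 5.1 gives $R^{\rm mon}\ge\varepsilon^{s+o(1)}$, and Lemma 6.2 gives $R^{\rm mon}\ge\varepsilon^{2+\theta+o(1)}$.

For the upper bound, fix $\nu$ and take $b=\lfloor(N-3)/(\nu+1)\rfloor$. Then $\sigma b^2$ has order $\log(1/\varepsilon)$, whereas $\log N=o(\log(1/\varepsilon))$. So Lemma 6.3 eventually applies, and

$$R^{\rm mon}\le\varepsilon^{s+o(1)}+\varepsilon^{2+\theta(\nu-1)^2/(\nu+1)^2+o(1)}.$$

Since $\nu$ can be arbitrarily large, the result follows. ∎

## 7 Algorithms with Bounded Memory

One might hope to defeat the fan by mutation, crossover or systematic search. To cover all of these, consider a *probing algorithm* on $n=\lfloor1/\sigma\rfloor$ wells. In each epoch it inspects up to $N$ wells, chosen adaptively, and learns their current depths and derivatives. Its error $e_t$ is that of the best well inspected in epoch $t$. It has free access to a clock and a random tape, but carries only $S$ bits from one epoch to the next.

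This includes any algorithm with that much memory which evaluates (4.2) and its derivatives at $N$ points per epoch, since each evaluation involves only one well.

**Theorem 7.1** *Assume D4, and let $S\ge1$ be an integer with $\sigma NS\le1/176$. For every probing algorithm there are depths satisfying D1 for which its tracking error is at least $c(h/S)^2$.*

**Proof** Put $m=2S+2$ and $d=\lfloor n/(22Nm)\rfloor$. The hypothesis gives $d\ge1$ and $d\ge c/(\sigma NS)$. Also $\varepsilon dm\le h/22$. In each cycle use the fan of Lemma 5.2, with the wells relabelled by an independent uniform permutation.

The algorithm makes at most $Q=Ndm\le n/22$ inspections during $(t_0,t_0+dm]$. Fix the random tape, and run these epochs from a fixed memory state. Each newly inspected well belongs to the fan with conditional probability at most $m/(n-Q)\le2m/n$. The probability of inspecting at least $m/2$ fan wells is therefore at most

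$$\binom Q{m/2}\Big(\frac{2m}n\Big)^{m/2}\le\Big(\frac{4eQ}n\Big)^{m/2}\le2^{-S-1}.$$

The actual memory state may depend on the permutation, but it has only $2^S$ possible values. By a union bound, with probability at least $1/2$ more than $m/2$ fan wells go uninspected throughout their reigns. Lemma 5.2 bounds the expected error per cycle below by $\gamma\varepsilon d^2/64$. Dividing by $M$ gives $c(\varepsilon d)^2\ge c(h/S)^2$. ∎

## 8 Conclusions

Within our model, the question raised in [3] has the following answer. Up to a constant factor in worst-case error, the restart schedule needs no modification if the depths have only two bounded derivatives, or if selection must be by rank. In those cases a pair is as efficient as a larger congregation, again up to a constant. With three or more derivatives, members should be retained according to their forecast depths. A congregation somewhat larger than $\sigma^{-1/2}$ then achieves a higher order of accuracy for the same computation.

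Three questions remain open. We have not found the exact exponent for standard rules, or when $\varepsilon$ is only polynomially small in $\sigma$. We have not treated wells that appear and disappear. Finally, our upper bounds use exact depths. Noise cannot invalidate the lower bounds, but extrapolation amplifies it, and we do not know how much of the gain from a large congregation survives when the depths must be estimated from random inputs.
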